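# Small scalarized problems for typical systems of bounds on trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study scalarizations of problems with $k$ objectives which enforce a separate upper bound on each of the $k(k-1)$ trade-offs. Such a scalarization is lossless if it delivers every solution that any scalarization with the same guarantee can deliver. The direct lossless formulation has $k^2$ linear inequalities. We show that $k\log^{O(1)}k$ inequalities suffice if a suitable vanishing fraction of the bounds is kept at the values of Kaliszewski and Michałowski, while the others are relaxed independently within a wide range. For independent random bounds from a fixed finite scale, $O(k\log^4k)$ inequalities suffice with high probability. For a uniformly distributed matrix of real parameters we obtain $k^{5/3+o(1)}$. For independent bounds with any common distribution on a fixed interval $[2,M]$, nearly linear size is attained with a fixed relative tolerance $\varepsilon$. It also follows that almost all 0/1 polytopes in dimension $n$ have extension complexity $O(2^{n/2}n^4)$, which matches the exponent in the lower bound of Rothvoß.

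**Keywords:** multiple objective optimization, trade-offs, scalarization, extended formulations.

## 1. Introduction

We consider the problem

$$\max_{y\in Y}y, \tag{1}$$

where $Y\subset\mathbf R^k$, $k\ge2$, is the set of vector evaluations of feasible solutions. No convexity or finiteness of $Y$ is assumed. A decision maker prescribes upper bounds on the trade-offs between the objectives, and Pareto optimal evaluations respecting these bounds are to be derived by scalarization.

Kaliszewski and Michałowski (1997) gave a scalarization in which the bounds depend on $k$ parameters. Podkopaev (2007) showed that a linear transformation of the objectives allows all $k(k-1)$ bounds to be varied separately, while the scalarized problem still needs only $k$ additional inequalities. However, his condition is only sufficient. It discards evaluations which other scalarizations with the same guarantee do deliver (see Example 1).

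There is a scalarization without this defect, which we call lossless. Its direct formulation has one sign-constrained auxiliary variable per bound, and $k^2$ inequalities in all. Without auxiliary variables it requires, in general, at least $2^k-2$ linear objectives, by a result of Löhne and Rudloff (2015). One might therefore expect that each independent bound costs an inequality once losses are forbidden.

We show that this is not so. Theorem 1 constructs a small lossless formulation whenever the tightest bounds are well spread over the pairs of objectives and the gaps to the other bounds occupy few scales. In particular, $(1-o(1))k^2$ real parameters can be varied independently with $O(k\log^8k)$ inequalities. Theorem 2 treats independent bounds with any common distribution on a fixed interval $[2,M]$. With a tolerance factor $1+\varepsilon$, it gives $O(k\varepsilon^{-3}\log^6k)$ inequalities with high probability.

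The results belong to the theory of extended formulations, originated by Yannakakis (1991). The *extension complexity* of a polytope is the least number of inequalities in a linear system of which it is a projection. The closest earlier results concern bipartite graphs, which correspond to bounds taking two values. Aprile et al. (2017) proved the upper bound $O(n^2/\log n)$ for stable set polytopes of $n$-vertex bipartite graphs. We know of no better earlier bound for random bipartite graphs, for which we obtain $O(n\log^4n)$.

Rothvoß (2013) proved the lower bound $2^{(1-o(1))n/2}$ for 0/1 polytopes in dimension $n$, by a counting argument which applies to almost all of them. Hrubeš and Talebanfard (2021) gave the upper bound $O(2^n/n)$ and asked which exponent is correct. For almost all polytopes we show that it is $n/2$. A similar square-root phenomenon for random polytopes of fixed dimension was established by Kwan, Sauermann and Zhao (2022) by different means.

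## 2. Notation and definitions

Let $N_k=\{1,\dots,k\}$, and let $E_k$ be the set of ordered pairs of distinct elements of $N_k$. We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $[\,\cdot\,]$ for the indicator of a condition. The symbol $\log$ denotes the binary logarithm.

**Definition 1** (Kaliszewski and Michałowski, 1997) *The trade-off $T_{ij}(y^*,Y)$ is the supremum of $(y_i-y_i^*)/(y_j^*-y_j)$ over all $y\in Y$ with $y_j<y_j^*$ and $y_l\ge y_l^*$ for $l\ne j$. The supremum of the empty set is $-\infty$.*

Let $\mathrm B=(\beta_{ij})$ be a positive $k\times k$ matrix with unit diagonal. We say that $y^*\in Y$ *respects* $\mathrm B$ if it is Pareto optimal and $T_{ij}(y^*,Y)\le1/\beta_{ji}$ for all $i\ne j$.

A vector $d$ is an *improving move* if either $d\ge0$ and $d\ne0$, or for some $i\ne j$

$$d_j<0,\qquad d_l\ge0\ \ (l\ne j),\qquad \beta_{ji}d_i>-d_j .$$

Thus $y^*$ respects $\mathrm B$ exactly when no difference $y-y^*$, $y\in Y$, is an improving move.

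**Definition 2** *A function $\varphi:\mathbf R^k\to\mathbf R$ is safe for $\mathrm B$ if, for every $Y$, every maximizer of $\varphi$ over $Y$ respects $\mathrm B$.*

Equivalently, $\varphi(y+d)>\varphi(y)$ for all $y$ and all improving moves $d$. For necessity, take $Y=\{y,y+d\}$.

Put

$$\Lambda_{\mathrm B}=\{w\ge0:\ w_j\ge\beta_{ij}w_i\ \text{ for all }(i,j)\in E_k\}.$$

We call $\mathrm B$ *consistent* if $\Lambda_{\mathrm B}\ne\{0\}$. This holds if all entries are at most one. It also holds under the conditions of Podkopaev (2007), which amount to

$$\beta_{pi}\beta_{ij}\le\beta_{pj},\qquad p,i,j\in N_k, \tag{2}$$

since the rows of $\mathrm B$ then belong to $\Lambda_{\mathrm B}$. For consistent $\mathrm B$ define

$$\sigma_{\mathrm B}(y)=\min\{w\cdot y:\ w\in\Lambda_{\mathrm B},\ w\cdot\mathbf 1=1\}.$$

This is the scalarizing function of Pascoletti and Serafini (1984) for the cone dual to $\Lambda_{\mathrm B}$, known in mathematical finance as the solvency cone. Nonzero elements of $\Lambda_{\mathrm B}$ are positive and satisfy $w_i\ge\beta_{ji}w_j$. Hence $\sigma_{\mathrm B}(d)>0$ for every improving move $d$.

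By a *family* on a finite set we always mean a finite collection of non-negative functions on it. A family *generates* the non-negative linear combinations of its members. Given a family $U$ on $E_k$, let $\sigma_{\mathrm B,U}(y)$ be the supremum of $\tau$ subject to

$$y-\tau\mathbf 1\ \ge\sum_{(i,j)\in E_k}z_{ij}(e_j-\beta_{ij}e_i),\qquad \sum_{(i,j)\in E_k}H(i,j)z_{ij}\ge0\quad(H\in U). \tag{3}$$

The variables $z_{ij}$ are free. We call (3) a *formulation of size* $k+|U|$. Since $z$ enters only through $k+|U|$ linear forms, it can be replaced by at most that many variables. The scalarized problem with a reference point $y^0$ is

$$\max_{y\in Y}\ \sigma_{\mathrm B,U}(y-y^0). \tag{4}$$

If $U$ consists of the indicators of single pairs, then $\sigma_{\mathrm B,U}=\sigma_{\mathrm B}$ by linear programming duality. This is the direct formulation of size $k^2$.

The next lemma is a form of the factorization principle of Yannakakis (1991).

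**Lemma 1** *Let $\mathrm B$ and $\mathrm B'$ be consistent. Suppose that $U$ generates the function $\ell_w(i,j)=w_j-\beta_{ij}w_i$ for every $w\in\Lambda_{\mathrm B'}$. Then $\sigma_{\mathrm B}\le\sigma_{\mathrm B,U}\le\sigma_{\mathrm B'}$, and $\sigma_{\mathrm B,U}$ is safe for $\mathrm B$.*

*Proof.* Every $z\ge0$ satisfies the second group of inequalities in (3), which gives the lower estimate. If $(\tau,z)$ satisfies (3), $w\in\Lambda_{\mathrm B'}$ and $w\cdot\mathbf 1=1$, then

$$w\cdot y-\tau\ge\sum\ell_w(i,j)z_{ij}\ge0.$$

This gives the upper estimate. Solutions of (3) can be added, so for an improving move $d$

$$\sigma_{\mathrm B,U}(y+d)\ge\sigma_{\mathrm B,U}(y)+\sigma_{\mathrm B}(d)>\sigma_{\mathrm B,U}(y).\qquad■$$

Let

$$S_{\mathrm B}(Y)=\{y^*\in Y:\ \sigma_{\mathrm B}(y-y^*)\le0\ \text{ for all }y\in Y\}.$$

**Proposition 1** *Let $\mathrm B$ be consistent. An evaluation $y^*\in Y$ maximizes some safe function over $Y$ if and only if $y^*\in S_{\mathrm B}(Y)$.*

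*Proof.* If $y^*\in S_{\mathrm B}(Y)$, it maximizes the safe function $y\mapsto\sigma_{\mathrm B}(y-y^*)$.

Conversely, let $\tau=\sigma_{\mathrm B}(y-y^*)>0$ for some $y\in Y$. Then $y-y^*\ge\tau\mathbf 1+\sum z_{ij}(e_j-\beta_{ij}e_i)$ with $z\ge0$. For small $\delta>0$, the difference $y-y^*$ is therefore the sum of a positive vector and of the vectors $z_{ij}(e_j-\beta_{ij}e_i)+\delta e_j$ with $z_{ij}>0$. All these vectors are improving moves. Hence every safe function is greater at $y$ than at $y^*$. ■

Accordingly, we call (3) *lossless* if $\sigma_{\mathrm B,U}=\sigma_{\mathrm B}$. As $y^0$ varies, the solutions of (4) then form exactly $S_{\mathrm B}(Y)$, for every $Y$.

Below, a graph is always bipartite, with sides $I,J$ and edge set $E\subset I\times J$. We denote neighborhoods by $N(\cdot)$. A set of pairs from $E_k$ is regarded as a graph on two copies of $N_k$. A graph is *$s$-joined* if there is an edge between any $s$ vertices of $I$ and any $s$ vertices of $J$.

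## 3. The main result

Choose positive numbers $\lambda_i,\mu_j$ and write the bounds as

$$\frac1{\beta_{ij}}=\frac{1+t_{ij}}{\lambda_i\mu_j},\qquad (i,j)\in E_k. \tag{5}$$

Thus $t_{ij}>-1$ is the relative relaxation of a reference bound of product form. The bounds of Kaliszewski and Michałowski have this form, with $\lambda_i=1/(1+\rho_i)$ and $\mu_j=\rho_j$.

**Theorem 1** *Let $\mathrm B$ be consistent, and let $s\le k$, $\theta>0$ and $\Theta\ge1$. Suppose that*

(a) *the pairs with $t_{ij}\le0$ form an $s$-joined graph;*

(b) *all but $m$ pairs satisfy $t_{ij}\in\{0\}\cup[\theta,\Theta\theta]$.*

*Then for every integer $r\ge1$ there is a lossless formulation of size at most*

$$m+C_r\,k\,s^{2+1/r}(\log k)^r\log(2\Theta),$$

*where $C_r$ depends only on $r$.*

Condition (a) will imply that each weight vector has only a few exceptional components. We first handle one such component on each side of a graph. Lemma 2 extends to real coefficients a factorization which Hrubeš and Talebanfard (2021, Remark 9) found for stable sets of size two.

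**Lemma 2** *Let numbers $p_{ij},q_{ij}\in[1,3/2]$ be given on the edges of a graph. There is a family of at most $8(|I|+|J|)$ functions on $E$ which generates every non-negative function*

$$F(i,j)=1-p_{ij}u_i-q_{ij}v_j$$

*in which each of the vectors $u,v$ has at most one positive component.*

*Proof.* Let $R_i$ and $C_j$ be the indicators of the edges at $i\in I$ and at $j\in J$. For $a\in I$ and $j\in N(a)$ put $z_j(h)=(1-p_{aj}h)/q_{aj}$. Define

$$\chi_a(i,j)=[i\ne a]\,[j\in N(a)],\qquad G_a^{c,h}(i,j)=\chi_a(i,j)\bigl(c-q_{ij}z_j(h)\bigr),$$

where terms containing $\chi_a$ are zero for $j\notin N(a)$.

For $0\le h\le1$ we have $q_{ij}z_j(h)\le\frac32(1-h)$. Hence $G_a^{1,1/3}$ and $G_a^{1/2,2/3}$ are non-negative. For each $a\in I$ include in the family the seven functions

$$R_a,\quad pR_a,\quad(1-\tfrac23p)R_a,\quad\chi_a,\quad G_a^{1,1/3},\quad G_a^{1/2,2/3},\quad\chi_a(i,j)\frac{q_{ij}p_{aj}}{q_{aj}} .$$

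The last one is the slope of $G_a^{c,h}$ in $h$. Thus $G_a^{1,h}$ is generated for $h\ge1/3$, and $G_a^{1/2,h}$ for $h\ge2/3$. Include also the seven symmetric functions for each vertex of $J$, and the function $1-(p+q)/3$.

Given $F$, let $h=u_a$ and $g=v_b$ be the positive components. If one of them is missing, use instead a fictitious isolated vertex with component zero. Non-negativity of $F$ gives $v_j\le z_j(h)$ for $j\in N(a)$. We distinguish two cases.

Case 1. $(a,b)\in E$. If $h,g\le1/3$, then

$$F=1-\frac{p+q}3+\sum_i(\tfrac13-u_i)\,pR_i+\sum_j(\tfrac13-v_j)\,qC_j .$$

Otherwise, by symmetry, we may assume $h\ge1/3$. Then

$$F=G_a^{1,h}+\sum_{j\in N(a)}(z_j(h)-v_j)\,qC_j+\sum_{j\notin N(a)}(C_j-v_j\,qC_j)-\sum_{i\ne a}u_i\,pR_i .$$

All coefficients are non-negative, because $b\in N(a)$.

Case 2. $(a,b)\notin E$. Let $\omega$ equal $1$ on the edges at $a$, $0$ on the edges at $b$, and $1/2$ on the other edges. Then $F=F_1+F_2$, where

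$$F_1=\omega-h\,pR_a-\sum_{j\ne b}v_j\,qC_j,\qquad F_2=1-\omega-g\,qC_b-\sum_{i\ne a}u_i\,pR_i .$$

By symmetry it is enough to generate $F_1$. Put $J'=J\setminus(N(a)\cup\{b\})$. If $h\ge2/3$, then

$$F_1=G_a^{1/2,h}+\sum_{j\in N(a)}(z_j(h)-v_j)\,qC_j+\sum_{j\in J'}(\tfrac12C_j-v_j\,qC_j).$$

If $h\le2/3$, then

$$F_1=(1-\tfrac23p)R_a+(\tfrac23-h)\,pR_a+\tfrac12\chi_a+\tfrac12\sum_{j\in J'}C_j-\sum_{j\ne b}v_j\,qC_j .$$

Again all coefficients are non-negative. ■

We now separate several positive components by colorings. Such systems of colorings are the splitters of Naor, Schulman and Srinivasan (1995). Perfect hashing was used to build extended formulations by Kaibel, Pashkovich and Theis (2012).

**Lemma 3** *Let $|I|,|J|\le k$. Let $p$ and $q$ be positive functions on $E$, each with the ratio of its maximum to its minimum at most $3/2$. For fixed $r$, there is a family of $O(ks^{2+1/r}\log^rk)$ functions which generates every non-negative function*

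$$F(i,j)=c-p_{ij}u_i-q_{ij}v_j,\qquad c\ge0,$$

*in which each of $u,v$ has at most $s$ positive components.*

*Proof.* Rescaling $u$ and $v$, we may assume that $p$ and $q$ take values in $[1,3/2]$. It suffices to treat $c=1$. Indeed, the case $c>0$ follows by scaling, and the case $c=0$ follows because a finitely generated cone is closed.

Let $L(n)$ be the least number such that $L(n)(|I|+|J|)$ functions suffice, for all data as above, when each of $u,v$ has at most $n$ positive components. Lemma 2 gives $L(1)\le8$. We claim that for positive integers $\nu,n$

$$L(\nu n)\le O(\nu^{2+1/n}\log k)\,L(n). \tag{6}$$

Color the vertices independently and uniformly with $g=\lceil4(e\nu)^{1+1/n}\rceil$ colors. Let $A\subset I$ and $D\subset J$ have at most $\nu n$ elements each. Call the coloring good for $(A,D)$ if no color occurs more than $n$ times in $A$ or more than $n$ times in $D$. The probability that it is not good is at most

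$$2\binom{\nu n}{n+1}g^{-n}\le2(e\nu)^{n+1}g^{-n}\le2^{-n}.$$

There are at most $(k+1)^{2\nu n}$ pairs $(A,D)$. Hence there are $K=\lfloor2\nu\log(k+1)\rfloor+1$ colorings which include a good one for every pair.

Each coloring divides $E$ into $g^2$ blocks according to the colors of the two ends, and each vertex belongs to $g$ blocks. For every block of every chosen coloring, take the family for $n$ positive components and extend its members by zero. This gives at most $KgL(n)(|I|+|J|)$ functions.

Given $F$, choose a coloring which is good for the sets of positive components of $u$ and $v$. The restriction of $F$ to each of its blocks is generated, and $F$ is the sum of these restrictions. This proves (6).

Apply (6) with $\nu=\lceil s^{1/r}\rceil$ and $n=1,\nu,\dots,\nu^{r-1}$. Since $\nu^{1/n}\le2$ for $n\ge\nu$, we get

$$L(s)=O(\nu^{2r+1}\log^rk)=O(s^{2+1/r}\log^rk).\qquad■$$

*Proof of Theorem 1.* By Lemma 1 with $\mathrm B'=\mathrm B$, we have to generate $\ell_w$ for every nonzero $w\in\Lambda_{\mathrm B}$. We may do this separately on the parts of a fixed partition of $E_k$. We may also multiply all the functions $\ell_w$ by one fixed positive function.

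Put $\xi_i=\lambda_iw_i$ and $\zeta_j=w_j/\mu_j$. By (5),

$$\ell_w(i,j)=\mu_j\Bigl(\zeta_j-\frac{\xi_i}{1+t_{ij}}\Bigr)\ge0. \tag{7}$$

Scale $w$ so that the $s$-th largest of the numbers $\xi_i$ equals one. Then fewer than $s$ of them exceed one. Also, fewer than $s$ of the numbers $\zeta_j$ are below one. Otherwise (a) would give a pair with $t_{ij}\le0$ and $\zeta_j<1\le\xi_i$, contradicting (7). Therefore the vectors

$$u=\xi-\mathbf 1,\qquad v=\mathbf 1-\zeta$$

have fewer than $s$ positive components each.

For the $m$ exceptional pairs use their indicators. On the pairs with $t_{ij}=0$ we have $\ell_w(i,j)/\mu_j=-u_i-v_j$, so Lemma 3 applies with $c=0$. On the remaining pairs

$$\frac{1+t_{ij}}{t_{ij}\mu_j}\,\ell_w(i,j)=1-\frac1{t_{ij}}\,u_i-\Bigl(1+\frac1{t_{ij}}\Bigr)v_j .$$

Divide these pairs into $O(\log(2\Theta))$ classes, in each of which $t_{ij}$ varies by a factor of at most $3/2$. The same then holds for $1/t_{ij}$ and for $1+1/t_{ij}$. Thus Lemma 3 applies to every class. None of the families depends on $w$, and their union has the required size. ■

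## 4. Bounds with an arbitrary distribution

Theorem 1 gives nearly linear size when $s$ is small. For random bounds in a fixed range, a small tolerance removes the dependence on $s$ altogether.

**Theorem 2** *Fix $M\ge2$ and let $1/k\le\varepsilon\le1$. Let the off-diagonal entries of $\mathrm B$ be independent, with an arbitrary common distribution on $[1/M,1/2]$ which may depend on $k$. Let $\mathrm B'$ have the off-diagonal entries $(1+\varepsilon)\beta_{ij}$. With probability $1-O(k^{-2})$ there is a formulation of size*

$$O(k\,\varepsilon^{-3}\log^6k)$$

*with the following property. For every $Y$, all solutions of its scalarized problem respect $\mathrm B$, and every element of $S_{\mathrm B'}(Y)$ is a solution for some reference point.*

We need two standard properties of random graphs.

**Lemma 4** *Let $|I|,|J|\le k$. Let each pair, except possibly those of a fixed matching, be an edge independently with probability $\pi>0$. Put $s=\lceil5\ln k/\pi\rceil+1$ and $\Delta=\lceil24\ln k\rceil$. With probability $1-O(k^{-3})$, uniformly in $\pi$,*

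(i) *the graph is $s$-joined;*

(ii) *every set of $n\le2s$ vertices spans at most $\Delta n$ edges.*

*Proof.* Property (i) fails with probability at most $k^{2s}e^{-\pi s(s-1)}\le k^{-3}$.

A given set of $n\le2s$ vertices spans on average at most $\pi n^2/4\le4n\ln k$ edges. Since $\Delta n$ is at least six times this number, the Chernoff bound shows that it is exceeded with probability at most $2^{-\Delta n}$. Finally, $\sum_{n\ge1}(2k)^n2^{-\Delta n}=O(k^{-3})$. ■

The next proof uses the polynomial codes of Kautz and Singleton (1964).

**Lemma 5** *Let a graph with $|I|,|J|\le k$ satisfy (i) and (ii) for some integers $s,\Delta\ge1$, and let $0<\delta\le1$. There is a family of $O(k\Delta^4\delta^{-2}\log^2k)$ functions on $E$ which generates*

$$1+\delta-[i\in A]-[j\in D]$$

*whenever no edge joins $A\subset I$ to $D\subset J$.*

*Proof.* Step 1: the family. Put $l=\lfloor\log k\rfloor$ and choose a prime $q$ with $8\Delta^2l/\delta\le q\le32\Delta^2l/\delta$. Put $\gamma=l/q$ and $\eta=4\Delta^2\gamma$, so that $2\eta\le\delta$.

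On each side, label the vertices by distinct polynomials of degree at most $l$ over the field with $q$ elements. A *bucket* consists of the vertices of one side whose polynomials take a given value at a given argument. Counted with multiplicity, each side has $q^2$ buckets, which form $q$ partitions. Two distinct vertices share at most $l$ buckets.

For a set $X$ of vertices of one side, let $\kappa_X$ be $1/q$ times the sum of the indicators of the buckets meeting $X$. Write $\kappa_x$ for $\kappa_{\{x\}}$. Then

$$\kappa_X=1\ \text{ on }X,\qquad\kappa_X\le|X|\gamma\ \text{ outside }X. \tag{8}$$

Write $\varphi\preceq\psi$ if $\psi-\varphi$ is generated by bucket indicators. For $|X|\le2\Delta$ we have

$$0\preceq\kappa_X\preceq1,\qquad\kappa_X\preceq\sum_{x\in X}\kappa_x\preceq\kappa_X+\eta. \tag{9}$$

To see the last relation, note that $\sum_{x\in X}\kappa_x-\kappa_X$ is a combination of bucket indicators with total weight at most $\binom{|X|}2\gamma\le\eta$, and that each indicator is $\preceq1$.

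For every $a\in I$ and every bucket $V\subset J$, include in the family the three functions

$$[i=a][j\in V],\qquad[j\in N(a)\cap V]\bigl(\kappa_a(i)-[i=a]\bigr),\qquad[j\in N(a)\cap V]\bigl(\gamma+[i=a]-\kappa_a(i)\bigr).$$

They are non-negative by (8). Include also the symmetric functions for the vertices of $J$. There are at most $6kq^2$ functions in all.

Step 2: an orientation. By (i) and symmetry we may assume $|A|<s$. Starting from $A$, repeatedly add a vertex having more than $2\Delta$ neighbors in the current set. Let $W$ be the final set. If $A$ is nonempty, then $|A|$ additions would produce $2|A|$ vertices spanning more than $2\Delta|A|$ edges, contrary to (ii). Hence $|W|\le2s$.

By (ii), every nonempty subgraph on vertices of $W$ has a vertex of degree at most $2\Delta$. Removing such vertices in turn, orient the edges inside $W$ so that all out-degrees are at most $2\Delta$. Orient each edge with exactly one end in $W$ towards that end.

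For every vertex $x$, the set $\Gamma(x)$ of its out-neighbors lies in $W$ and has at most $2\Delta$ elements. Put $\psi_x=\kappa_{\Gamma(x)}$, which is a function on the side opposite to $x$. Put $Q=W\cap N(A)$. Then $Q\cap D=\emptyset$, and $\Gamma(a)\subset Q$ for $a\in A$.

Step 3: the decomposition. Since $1-\psi_x\succeq0$, the family generates

$$\Phi(i,j)=\sum_{a\in A}[j\in N(a)]\,(1-\psi_a(j))\,\bigl(\kappa_a(i)-[i=a]\bigr),$$

$$\Psi(i,j)=\sum_{b\in Q}[i\in N(b)]\,(1-\psi_b(i))\,\bigl(\gamma+[j=b]-\kappa_b(j)\bigr).$$

Define, for all $i\in I$ and $j\in J$,

$$Z_1(i,j)=\sum_{a\in A\cap N(j)}(1-\psi_a(j))\,\kappa_a(i),\qquad Z_2(i,j)=\sum_{b\in Q\cap N(i)}(1-\psi_b(i))\,(\kappa_b(j)-\gamma).$$

On the edges we have $\Phi=Z_1-[i\in A](1-\psi_i(j))$ and $\Psi=[j\in Q](1-\psi_j(i))-Z_2$. Therefore

$$1+2\eta-[i\in A]-[j\in D]=\Phi+\Psi+P_1+P_2, \tag{10}$$

where

$$P_1=1+\eta-[j\in D]-[j\in Q](1-\psi_j(i))-Z_1,\qquad P_2=\eta+Z_2-[i\in A]\psi_i(j).$$

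Fix $j$. A term of $Z_1(\cdot,j)$ with $j\in\Gamma(a)$ vanishes by (8), and in every other term $a\in\Gamma(j)$. By (9),

$$Z_1(\cdot,j)\preceq\psi_j+\eta\preceq1+\eta.$$

Moreover, $Z_1(\cdot,j)=0$ for $j\in D$. Hence $P_1(\cdot,j)\succeq0$ in each of the cases $j\in D$, $j\in Q$ and $j\notin D\cup Q$.

Fix $i$. In the same way, only terms with $b\in\Gamma(i)$ survive in $Z_2(i,\cdot)$, so $Z_2(i,\cdot)\succeq-2\Delta\gamma\succeq-\eta$. If $i\in A$, then every $b\in\Gamma(i)$ occurs. Since $i\notin\Gamma(b)$, its coefficient is at least $1-2\Delta\gamma$ by (8). In this case

$$Z_2(i,\cdot)\succeq(1-2\Delta\gamma)\psi_i-2\Delta\gamma\succeq\psi_i-\eta .$$

Hence $P_2(i,\cdot)\succeq0$ for every $i$.

Thus $P_1$, $P_2$ and the constant $\delta-2\eta$ are generated by the functions of the first kind in Step 1. The lemma follows from (10). ■

*Proof of Theorem 2.* Put $\delta=\varepsilon/(3M)$. Round each off-diagonal entry of $\mathrm B$ up to a multiple of $\delta$. The resulting matrix $\tilde{\mathrm B}$ satisfies $\beta_{ij}\le\tilde\beta_{ij}\le(1+\varepsilon/3)\beta_{ij}$. Both $\tilde{\mathrm B}$ and $\mathrm B'$ are consistent, as their entries are at most one.

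The pairs with a given rounded value form a random graph as in Lemma 4. There are $O(1/\varepsilon)=O(k)$ values of positive probability. With probability $1-O(k^{-2})$, all the corresponding graphs satisfy (i) and (ii), each with its own $s$. Let $U$ be the union of the families given for them by Lemma 5. It has the stated size.

Let $w\in\Lambda_{\mathrm B'}$ be nonzero, scaled so that $\min_iw_i=1$. Then $\max_iw_i\le M$, and for all pairs

$$\tilde\beta_{ij}w_i\le\frac{1+\varepsilon/3}{1+\varepsilon}\,w_j\le\Bigl(1-\frac\varepsilon3\Bigr)w_j\le w_j-\frac\varepsilon3 .$$

Consider the graph of a rounded value $\beta$. Put $\xi_i=\beta w_i$ and $\zeta_j=w_j-\varepsilon/3$. These numbers lie in $[0,M]$, and $\xi_i\le\zeta_j$ on the edges. We have

$$w_j-\beta w_i=\int_0^M\bigl(1+\delta-[\xi_i\ge t]-[\zeta_j<t]\bigr)\,dt .$$

The integral is a finite non-negative combination of functions covered by Lemma 5.

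By Lemma 1, the function $\sigma_{\tilde{\mathrm B},U}$ is safe for $\tilde{\mathrm B}$, and hence for $\mathrm B$. It vanishes at zero and does not exceed $\sigma_{\mathrm B'}$. Thus every $y^*\in S_{\mathrm B'}(Y)$ solves the scalarized problem with $y^0=y^*$. ■

## 5. Corollaries

The first corollary involves no randomness in the bounds.

**Corollary 1** *For large $k$ there is a set $E^0\subset E_k$ of $O(k^2/\log k)$ pairs with the following property. Let $\rho_1,\dots,\rho_k>0$ and*

$$\frac1{\beta_{ij}}=(1+t_{ij})\frac{1+\rho_i}{\rho_j},\qquad (i,j)\in E_k,$$

*where $t_{ij}=0$ on $E^0$, and the other $t_{ij}$ are arbitrary elements of $\{0\}\cup[1/k,k]$. Then there is a lossless formulation of size $O(k\log^8k)$.*

*Proof.* Lemma 4 with $\pi=1/\log k$, together with Markov's inequality, gives an $O(\log^2k)$-joined set $E^0$ of the stated cardinality. The matrix with all $t_{ij}=0$ satisfies (2), as shown by Podkopaev (2007). Decreasing its entries preserves consistency. Apply Theorem 1 with $r=1$, $m=0$ and $\Theta=k^2$. ■

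**Corollary 2** *Let the off-diagonal entries of $\mathrm B$ be independent and identically distributed. With probability tending to one, there is a lossless formulation of size*

1. *$O(k\log^4k)$, if the distribution is fixed and has finite support in $(0,1]$;*
2. *$O(k^{5/3+\alpha})$ for any fixed $\alpha>0$, if the distribution is uniform on $[1/4,1/2]$.*

*Proof.* Take $\mu_j=1$. In the first case let every $\lambda_i$ be the largest value in the support. Lemma 4 gives (a) with $s=O(\log k)$, and (b) holds with $m=0$ and constant $\Theta$. Use $r=1$.

In the second case put $\pi=k^{-1/3}$ and $\lambda_i=1/2-\pi/4$. Then $t_{ij}\le0$ with probability $\pi$, so (a) holds with $s=O(k^{1/3}\log k)$. With probability tending to one, only $O(k^{5/3})$ entries exceed $1/2-\pi/2$. All the other entries have $t_{ij}\in[\pi/2,1]$. Apply Theorem 1 with $r>1/\alpha$. ■

We now turn to polytopes. The stable set polytope $\mathrm{STAB}(G)$ of a bipartite graph is described by the inequalities $0\le x\le\mathbf 1$ and $x_i+x_j\le1$ for the edges $(i,j)$.

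**Corollary 3** *Let $G$ be a random bipartite graph with $n$ vertices on each side and edge probability $\pi>0$, which may depend on $n$. Fix $\alpha>0$ and $0<\delta\le1$. With probability tending to one:*

1. *$\mathrm{STAB}(G)$ has extension complexity $O(n^{5/3+\alpha})$, and $O(n\log^4n)$ if $\pi=1/2$;*
2. *some polytope between $\mathrm{STAB}(G)$ and $(1+\delta)\mathrm{STAB}(G)$ has extension complexity $O(n\delta^{-2}\log^6n)$.*

*Proof.* Suppose $G$ is $s$-joined, and let $A\cup D$ be a stable set with, say, $|A|<s$. Then

$$1-[i\in A]-[j\in D]=-u_i-v_j,\qquad u_i=[i\in A],\quad v_j=[j\in D]-1\le0 .$$

So the family $U$ of Lemma 3 with $p=q=1$ generates this function. Consider all $x\in[0,1]^{2n}$ for which $U$ generates the function $1-x_i-x_j$. They form a convex set which contains all stable sets and satisfies all edge inequalities. This set is therefore $\mathrm{STAB}(G)$, and its description has $|U|+4n$ inequalities.

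The first assertion follows from Lemma 4 if $\pi\ge n^{-1/3}$. For smaller $\pi$, the graph has $O(n^{5/3})$ edges with probability tending to one. For the second assertion use Lemma 5 and the function $1+\delta-x_i-x_j$ in the same way. ■

**Corollary 4** *For all but a vanishing fraction of the sets $X\subset\{0,1\}^n$, the convex hull of $X$ has extension complexity $O(2^{n/2}n^4)$.*

*Proof.* We use the reduction of Hrubeš and Talebanfard (2021, Proposition 7). Splitting the coordinates into two halves turns a random set $X$ into the edge set of a random graph with $\pi=1/2$ and sides of at most $2^{\lceil n/2\rceil}$ vertices. With probability tending to one, the preceding proof gives a family $U$ of $O(2^{n/2}n^4)$ functions which generates $[j\in N(A)]-[i\in A]$ for every $A\subset I$.

Consider real functions $z$ on $X$ with total sum one, with non-negative sums at all vertices, and with non-negative scalar products with the members of $U$. Every probability distribution on $X$ is such a function. Conversely, for any such $z$, the vertex sums over $A$ add up to at most those over $N(A)$. By the fractional form of Hall's theorem, some probability distribution on $X$ has the same vertex sums as $z$.

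The point $\sum_{x\in X}z(x)x$ depends only on the vertex sums. Hence these points form exactly the convex hull of $X$. ■

Together with the lower bound of Rothvoß, this shows that the extension complexity of almost every 0/1 polytope is $2^{(1/2+o(1))n}$.

## 6. Discussion

In Corollary 1 take all $\rho_i=1$ and $t_{ij}\in(1/k,1)$ outside $E^0$. The off-diagonal entries then lie in $(1/4,1/2]$, so (2) holds. The minimum of $w_j/w_i$ over nonzero $w\in\Lambda_{\mathrm B}$ equals $\beta_{ij}$, and it is attained at the $i$-th row of $\mathrm B$. Thus distinct matrices give distinct functions $\sigma_{\mathrm B}$, and all $(1-o(1))k^2$ degrees of freedom are effective.

For these matrices the size is optimal up to a power of $\log k$. The cone $\{y:\sigma_{\mathrm B}(y)\ge0\}$ is pointed and $k$-dimensional. It has a chain of $k+1$ nonempty faces, so any linear system projecting onto it has at least $k$ inequalities.

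The auxiliary variables are indispensable. Suppose that weak Pareto optimality after a linear transformation $\mathrm C$ describes $S_{\mathrm B}(Y)$ for all $Y$. Two-point sets show that $\mathrm Cd>0$ exactly when $\sigma_{\mathrm B}(d)>0$, so the rows of $\mathrm C$ generate $\Lambda_{\mathrm B}$. For our matrices, (2) is strict whenever $i\notin\{p,j\}$. Under this condition $\Lambda_{\mathrm B}$ has at least $2^k-2$ extreme rays (Löhne and Rudloff, 2015, Corollary 12).

**Example 1** Let all off-diagonal entries of $\mathrm B$ equal $1/2$.

For $k=6$ take $Y=\{0,d\}$ with $d=(1,1,1,1,-1,-1)$. Then $\mathrm Bd>0$, so the transformation by $\mathrm B$ discards the evaluation $0$. However, $w=(1,1,1,1,2,2)$ belongs to $\Lambda_{\mathrm B}$ and $w\cdot d=0$. Hence $0\in S_{\mathrm B}(Y)$, and a lossless formulation delivers it.

For $k=3$ take $Y=\{0,d\}$ with $d=(5,-1,-1)$. All trade-offs at $0$ equal $-\infty$, but $\sigma_{\mathrm B}(d)>0$. Thus $S_{\mathrm B}(Y)$ need not contain every evaluation that respects $\mathrm B$. By Proposition 1, no safe function avoids this omission.

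## 7. Concluding remarks

The number of independent bounds on trade-offs does not determine the size of the scalarized problem. Under the conditions of Corollary 1, almost all of the $k(k-1)$ degrees of freedom are compatible with nearly linear size and with no avoidable loss of solutions.

The results have three limitations. They give no improvement for an arbitrary matrix $\mathrm B$ or an arbitrary 0/1 polytope. We have not shown that the exponent $5/3$ in Corollary 2 is best possible. Finally, size counts inequalities and variables. The coefficient matrices may be dense, so no reduction of computing time is claimed.
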